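\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\tr}{{\rm tr}}
\newcommand{\Hom}{{\rm Hom}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\fe}{\varphi}
\newcommand{\ot}{\otimes}
\newcommand{\ov}{\overline}
\newcommand{\lu}{\langle}
\newcommand{\ru}{\rangle}

\begin{document}

\title{On optimal algorithms for multiplying $2\times2$ by $2\times n$ matrices,
and on their symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Strassen algorithm is essentially the only optimal algorithm for
$2\times2$ matrices, and its automorphism group is $S_3\times S_3$. We study
what remains of these facts for the product of a $2\times2$ and a $2\times n$
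matrix, over an algebraically closed field of characteristic $0$. For even $n$
we show that the optimal algorithms correspond to certain spaces of binary cubic
forms. For $n=4$ we list them all, which solves a problem posed by Burichenko.
Up to equivalence and regrouping of terms with a common first factor, they are
the sums of two Strassen algorithms and the members of three explicit families.
We also show that for each $n\geq3$ there is an optimal algorithm without
nontrivial automorphisms, and that every finite group is the automorphism group
of an optimal algorithm for some~$n$.
\end{abstract}

\paragraph{1. The format $(2,2,n)$.} Strassen \cite{Strassen} multiplies two
$2\times2$ matrices with 7 multiplications. To multiply a $2\times2$ matrix by a
$2\times n$ one, cut the latter into $2\times2$ blocks, with one column left over
if $n$ is odd. This takes $\lceil 7n/2\rceil$ multiplications.

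No bilinear algorithm does better. This was proved
\\ for $n=2$ in \cite{Winograd},
\\ for all $n$ over the field of two elements in \cite{HK},
\\ for $n=3$ in \cite{Alexeev} and for $n=4$ in \cite{AlSm}.
\\ It is now known in general; see \cite[\S2]{Yang}, where an earlier proof is
reproduced. So we have an infinite series of formats in which the optimal length
is known, and we can ask what the optimal algorithms look like.

Throughout, $K$ is an algebraically closed field of characteristic $0$.

\paragraph{2. Motivation of the work.} De Groote \cite{Groote2} showed that for
$n=2$ every optimal algorithm is equivalent to Strassen's. Burichenko \cite{Bur}
found that its automorphism group is $S_3\times S_3$ (see also \cite{CILO}). He
suggested searching for optimal algorithms under the assumption that they must
have large groups. He also posed the problem of determining the variety of
optimal algorithms for the formats $(2,2,3)$, $(2,2,4)$, $(2,3,3)$ and $(3,3,3)$.

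Since then the groups of several particular algorithms have been computed
\cite{Bur15,BILR}, and the group of a hypothetical short algorithm for
$(3,3,3)$ has been restricted \cite{Bur22}. Families of inequivalent algorithms
are known in larger formats \cite{JM,LWH}, and numerical experiments suggest that
uniqueness is special to $(2,2,2)$ \cite{Berger}. We know of no published
description of all optimal algorithms over $K$ for any format $(2,2,n)$ with $n>2$.

Our results are the following.
\begin{itemize}
\item For $n=2m$ the optimal algorithms are described by $m$ projective
transformations of a line together with an $m$-dimensional space of rows of cubic
forms (Theorem~\ref{th:cubic}). The case $m=1$ is de Groote's theorem.
\item For $(2,2,4)$ we obtain a complete list (Theorem~\ref{th:224}).
\item Optimality does not force any symmetry once $n\geq3$
(Theorem~\ref{th:trivial}).
\item Optimality does not exclude any finite group either, if $n$ is allowed to
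vary (Theorem~\ref{th:any}).
\end{itemize}
For even $n\geq6$ we give a correspondence but not a list, and we do not classify
the algorithms for odd $n$. Note also that symmetric optimal algorithms exist for
every $n$; what fails is that an optimal algorithm {\em must} be symmetric.

\paragraph{3. Algorithms, equivalence, and regrouping.} Let $U=V=K^2$ and $W=K^n$.
Put $A=\Hom(V,U)$, $B=\Hom(W,V)$, $C=\Hom(U,W)$, and
$$ S(2,2,n)=\sum e_{ij}\ot e_{jk}\ot e_{ki}\in A\ot B\ot C. $$
As in \cite{Bur}, an {\em algorithm} is a finite set of nonzero tensors
$a_i\ot b_i\ot c_i$ with sum $S(2,2,n)$. It is {\em optimal} if it has
$\lceil7n/2\rceil$ elements. Two algorithms are {\em equivalent} if one is taken to
the other by a transformation
\begin{equation}\label{f:iso}
a\ot b\ot c\mapsto XaY^{-1}\ot YbR^{-1}\ot RcX^{-1}
\end{equation}
with $X,Y\in GL_2(K)$ and $R\in GL_n(K)$. We use the following known fact
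\cite{Groote1,BurIso}: for $n\geq3$ every Segre automorphism of $A\ot B\ot C$ fixing
$S(2,2,n)$ is of the form (\ref{f:iso}), possibly composed with the
{\em transposition} $a\ot b\ot c\mapsto a^t\ot c^t\ot b^t$. Those which preserve a
given algorithm form its {\em automorphism group}.

There are two obvious ways to produce algorithms. If $W=W_1\oplus W_2$, then
algorithms for $W_1$ and $W_2$ together form an algorithm for $W$, their {\em sum}.
Next, the elements whose first factors are proportional to a given $a$ add up to
$a\ot F$, where $F\in B\ot C$, and we may replace one shortest decomposition of $F$
by another. We call this {\em regrouping}; it is the operation behind the flips of
\cite{KM}.

For $v,v'\in K^2$ let $[v,v']$ be the determinant, and put $v^*=[v,\cdot\,]$. For
each point of $\PP(U)$ or $\PP(V)$ we fix a vector representing it, and denote
both by the same letter.

We need two simple lemmas. The way of viewing $S(2,2,n)$ in the first one is known;
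cf.\ \cite{Friedman}.

\begin{lemma}\label{l:dual}
As an element of $(U\ot B)\ot(V^*\ot C)$, the tensor $S(2,2,n)$ has rank $4n$. Given
$4n$ tensors $x_ky_k\ot b_k\ot c_k$ with $x_k\in U$ and $y_k\in V^*$, their sum is
$S(2,2,n)$ if and only if $y_lb_kc_lx_k=\delta_{kl}$ for all $k,l$.
\end{lemma}

{\em Proof.} The pairing $(x\ot b,\,y\ot c)\mapsto ybcx$ makes the two spaces dual,
and $\{e_i\ot e_{jk}\}$, $\{e^j\ot e_{ki}\}$ are dual bases. So $S(2,2,n)$ is the
identity tensor of this pairing. \hfill$\square$
\medskip

Let $\cM$ be a space of rows $f=(f_1,\ldots,f_m)$ of binary forms of degree $e$. For
a point $\eta$ of the projective line put
$$ \cM_\eta=\{f\in\cM\mid f(\eta)=0\},\qquad \cM(\eta)=\{f(\eta)\mid f\in\cM\}
\subseteq K^m. $$

\begin{lemma}\label{l:corank}
Suppose that $\cM_\eta=0$ for some $\eta$. Then
$\sum_\eta\dim\cM_\eta\leq e\dim\cM$. If equality holds, the $\cM_\eta$ span $\cM$.
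If moreover $\dim\cM=m$, then the values at $\eta$ of the rows $f(t)/[t,\eta]$,
$f\in\cM_\eta$, form a complement to $\cM(\eta)$ in $K^m$.
\end{lemma}

{\em Proof.} Write a basis of $\cM$ as a matrix and take a nonzero maximal minor.
It has degree $e\dim\cM$ and vanishes at $\eta$ to order at least $\dim\cM_\eta$.
This gives the inequality. Applied to the span of the $\cM_\eta$, it gives the
second claim. In the last case the determinant vanishes to order exactly
$\dim\cM_\eta$. So if the basis contains a basis of $\cM_\eta$, and we divide those
rows by $[t,\eta]$, the matrix becomes invertible at $\eta$. \hfill$\square$

\paragraph{4. Exceptional and regular elements.} Extending the terminology of
\cite{Bur}, we call an element $a_i\ot b_i\ot c_i$ {\em exceptional} if $a_i$ is
invertible, and {\em regular} otherwise. For a regular element we may write
$a_i=x_i\eta_i^*$ with $x_i\in\PP(U)$ and $\eta_i\in\PP(V)$. Let $J$ and $I$ index
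the exceptional and the regular elements respectively, and put
$$ I_\eta=\{i\in I\mid\eta_i=\eta\},\qquad I^x=\{i\in I\mid x_i=x\}. $$

\begin{prop}\label{pr:str}
An optimal algorithm with $n=2m$ has the following properties.

(1) It has $m$ exceptional and $6m$ regular elements.

(2) For each $\eta$ the $c_i$, $i\in I_\eta$, form a basis of $W_\eta\ot U^*$ for
some subspace $W_\eta\subseteq W$. The subspaces $W_\eta\ot\eta$ of $W\ot V$ are
independent.

(3) For each $x$ the $b_i$, $i\in I^x$, form a basis of $V\ot W^x$ for some subspace
$W^x\subseteq W^*$. The subspaces $x\ot W^x$ of $U\ot W^*$ are independent.
\end{prop}

{\em Proof.} We derive the known bound $7n/2$ in a form which shows what happens in
the case of equality. So at first let the algorithm be arbitrary. Let $B_0$ and
$C_0$ be spanned by the $b_j$ and by the $c_j$, $j\in J$, and let $s$, $s'$ be their
dimensions. Splitting each $a_j$, $j\in J$, into two matrices of rank one, we get
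\begin{equation}\label{f:split}
S(2,2,n)=\sum_{k=1}^N x_ky_k\ot b_k\ot c_k,\qquad N=|I|+2|J|.
\end{equation}

The sum of the exceptional elements lies in $(U\ot B_0)\ot(V^*\ot C_0)$. So by
Lemma~\ref{l:dual}
\begin{equation}\label{f:in1}
4n\leq|I|+2\min(s,s')\leq|I|+s+s'.
\end{equation}

On the other hand, as an element of $(V^*\ot B)\ot(U\ot C)$ our tensor is
$\sum_k(\sum_je^j\ot e_{jk})\ot(\sum_ie_i\ot e_{ki})$, of rank $n$. By
(\ref{f:split}) the corresponding linear map is the composition
$$ (V^*\ot B)^*\stackrel{\lambda}{\longrightarrow}K^N
\stackrel{\mu}{\longrightarrow}U\ot C, $$
where $\lambda(\theta)=(\theta(y_k\ot b_k))_k$ and $\mu(t)=\sum t_k\,x_k\ot c_k$.
Hence $n\geq{\rm rk}\,\lambda+{\rm rk}\,\mu-N$, with equality only if
$\ker\mu\subseteq{\rm im}\,\lambda$.

The span of the $y_k\ot b_k$ contains $V^*\ot B_0$. Modulo this subspace it is the
span $L$ of the $\eta_i^*\ot\ov b_i$, $i\in I$, where $\ov b_i$ is the image of $b_i$
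in $B/B_0$. Choose a basis $v,v'$ of $V$ with all $[\eta_i,v]\neq0$. Since the
$\ov b_i$ span $B/B_0$, evaluation at $v$ maps $L$ onto $B/B_0$. So
${\rm rk}\,\lambda\geq2s+(2n-s)$. Likewise ${\rm rk}\,\mu\geq2n+s'$, and
\begin{equation}\label{f:in2}
|I|+2|J|\geq3n+s+s'.
\end{equation}
Adding (\ref{f:in1}) and (\ref{f:in2}) gives $2(|I|+|J|)\geq7n$.

Now let $|I|+|J|=7n/2$. Then all the inequalities above are equalities. In
particular $s=s'$ and $|I|=4n-2s$.

First prove (2). Evaluation at $v$ is now an isomorphism $L\to B/B_0$. Its inverse,
followed by evaluation at $v'$, is an operator on $B/B_0$ which multiplies
$\ov b_i$ by $[\eta_i,v']/[\eta_i,v]$. Hence $B/B_0$ is the direct sum of the spaces
$B_\eta=\lu\ov b_i\mid i\in I_\eta\ru$.

Consider the forms $b\mapsto\tr(b\beta)$, $\beta\in\Hom(V,W)$, which vanish on $B_0$
and on all $b_i$ with $i\in I\setminus I_\eta$. They make up a space of dimension
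$\dim B_\eta$, and these spaces are independent as $\eta$ varies. Apply such a form
to the middle factor of $S(2,2,n)$, and evaluate the first factor at $t\in V$:
$$ [\eta,t]\sum_{i\in I_\eta}\tr(b_i\beta)\,x_i\ot c_i=
\sum_{l=1,2}e_l\ot(\beta t)e^l. $$
Taking $t=\eta$, we see that $\beta=w\eta^*$ for some $w\in W$. Let $W_\eta$ be the
space of these $w$. Taking another $t$, we see that $W_\eta\ot U^*$ lies in the span
of the $c_i$, $i\in I_\eta$. So $|I_\eta|\geq2\dim W_\eta$. The sum over $\eta$ of
either side is $4n-2s$, and (2) follows. We also have $\eta^*b_jW_\eta=0$ for
$j\in J$, whence
\begin{equation}\label{f:orth}
\eta_i^*b_jc_i=0\qquad(i\in I,\ j\in J).
\end{equation}
Statement (3) is (2) for the transposed algorithm.

To prove (1) it suffices to show that the $c_j$, $j\in J$, are independent. Indeed,
then $|J|=s$ and $7n/2=4n-s$. Suppose that $\sum_J\epsilon_jc_j=0$. For $u\in U$ put
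$t_k=\epsilon_jy_ka_j^{-1}u$ if the $k$-th term of (\ref{f:split}) comes from
$j\in J$, and $t_k=0$ otherwise. Then $\mu(t)=u\ot\sum\epsilon_jc_j=0$. So
$t=\lambda(\theta_u)$, and we may take $\theta_u$ linear in $u$. Define a linear map
$\Phi:B\to\Hom(U,V)$ by $y\Phi(b)u=\theta_u(y\ot b)$. Then
$$ \Phi(b_j)=\epsilon_ja_j^{-1}\quad(j\in J),\qquad
\eta_i^*\Phi(b_i)=0\quad(i\in I). $$
Thus $\Phi(b_i)a_i=\gamma_i\eta_i\eta_i^*$ for $i\in I$, with $\gamma_i\in K$.

Fix $b'\in B$. The linear map $a\ot b\ot c\mapsto\Phi(b)ab'c$ takes $S(2,2,n)$ to
$\sum\Phi(e_{jk})b'_{jk}e_{ii}=\Phi(b')$. Applying it to the algorithm, we get
$$ \Phi(b')=b'\sum_J\epsilon_jc_j+\sum_I\gamma_i\eta_i\eta_i^*b'c_i. $$
For $b'=b_j$, $j\in J$, the right side is zero by (\ref{f:orth}). So
$\epsilon_j=0$. \hfill$\square$

\paragraph{5. An additional symmetry.} Consider an optimal algorithm with $n=2m$.
Denote the first factors of its exceptional elements by $g_1,\ldots,g_m$, and scale
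them to have determinant $1$. Now $N=4n$ in (\ref{f:split}), so Lemma~\ref{l:dual}
applies. For $j,l\in J$ and $i\in I$ it gives
$$ b_jc_l=\delta_{jl}\,g_j^{-1},\qquad b_ic_jx_i=0,\qquad\eta_i^*b_jc_i=0. $$
By the first relation the maps $b_j$, $j\in J$, identify $W$ with $V^m$. So, up to
equivalence, the algorithm has the following {\em normal form}. For the exceptional
elements
$$ a_j=g_j,\qquad b_j(v_1,\ldots,v_m)=v_j,\qquad
c_j(u)=(0,\ldots,g_j^{-1}u,\ldots,0). $$
For the regular ones there are vectors $p_{ij},q_{ij}\in V$ such that
$$ a_i=x_i\eta_i^*,\qquad b_i(v_1,\ldots,v_m)=\sum_j[x_i,g_jv_j]\,p_{ij},\qquad
c_i(u)=\bigl([g_jq_{ij},u]\,\eta_i\bigr)_{j=1}^m. $$
Conversely, by Lemma~\ref{l:dual}, $m+6m$ tensors of this shape form an algorithm if
and only if
\begin{equation}\label{f:bi}
\sum_j[x_i,g_j\eta_k]\,[\eta_k,p_{ij}]\,[g_jq_{kj},x_i]=\delta_{ik}
\qquad(i,k\in I).
\end{equation}

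It was observed in \cite[\S7]{Bur} that the regular part of the Strassen algorithm
has symmetries which become visible only when the three matrix factors are split
into six vector factors (cf.\ also \cite{Jacob}). We need one more symmetry of this
sort, which exchanges the third and the sixth factor.

\begin{lemma}\label{l:swap}
Interchanging $p_{ij}$ and $q_{ij}$ for all $i,j$ in an algorithm in normal form
gives an algorithm again.
\end{lemma}

{\em Proof.} Put
$$ F_{jl}=\sum_{i\in I}x_i\ot x_i\ot\eta_i\ot\eta_i\ot p_{ij}\ot q_{il}. $$
In the sum of the regular elements take the $j$-th block of $B$ and the $l$-th block
of $C$. The result is the image of $F_{jl}$ under an isomorphism depending only on
$g_j$ and $g_l$. So we have an algorithm if and only if $F_{jl}=0$ for $j\neq l$, and
$F_{jj}$ is a certain tensor $H_j$ which depends only on $g_j$.

We can compute $H_j$ from the Strassen algorithm, transformed by (\ref{f:iso}) with
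$X=g_j$ and $Y=R=1$. In each regular element of the Strassen algorithm the image of
$b$ is the kernel of $c$ (condition (2) in \cite[\S6]{Bur}). This means that $p$ and
$q$ are proportional. So $H_j$ is symmetric in its last two factors. The interchange
replaces $F_{jl}$ by $F_{lj}$ with the last two factors switched, and so it
preserves all the equations. \hfill$\square$

\paragraph{6. Algorithms and spaces of cubic forms.} Fix $g_1,\ldots,g_m\in SL_2(K)$.
For $x\in\PP(U)$ write $x^{(j)}=g_j^{-1}x\in\PP(V)$. For a space $\cL$ of rows of
$m$ cubic forms on $V$ put
\begin{eqnarray*}
\cL^x&=&\{f\in\cL\mid f_j(x^{(j)})=0\mbox{ for all }j\},\\
\Lambda(x,\eta)&=&\{f\in\cL\mid[t,\eta]\,[x,g_jt]\mbox{ divides }f_j(t)
\mbox{ for all }j\}.
\end{eqnarray*}
We call $\cL$ {\em admissible} if $\dim\cL=m$ and

(A1) $\cL_\eta=0$ for some $\eta$, and $\sum_\eta\dim\cL_\eta=3m$;

(A2) $U\ot\cL_\eta=\sum_x x\ot\Lambda(x,\eta)$ for every $\eta$.

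\noindent To a regular element of an algorithm in normal form we attach the rows
\begin{equation}\label{f:f}
\fe^i(t)=\bigl([x_i,g_jt]\,[t,p_{ij}]\bigr)_{j=1}^m,\qquad
f^i(t)=[t,\eta_i]\,\fe^i(t).
\end{equation}

\begin{theorem}\label{th:cubic}
Consider the optimal algorithms for $n=2m$ in normal form with given
$g_1,\ldots,g_m$, up to regrouping of regular elements. The rule
$\cL=\lu f^i\mid i\in I\ru$ puts them in bijection with the admissible spaces.
Moreover, for all points $x$ and $\eta$,

(a) the $x_i\ot f^i$, $i\in I_\eta$, form a basis of $U\ot\cL_\eta$;

(b) the $\eta_i\ot f^i$, $i\in I^x$, form a basis of $V\ot\cL^x$;

(c) the $f^i$, $i\in I^x\cap I_\eta$, form a basis of $\Lambda(x,\eta)$.
\end{theorem}

{\em Proof.} Start with an algorithm. By the normal form,
$W_\eta=\{(z_j\eta)_j\mid z\in Z_\eta\}$ for a subspace $Z_\eta\subseteq K^m$. By
Proposition~\ref{pr:str}, the rows $(g_jq_{kj})_j$, $k\in I_\eta$, form a basis of
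$U\ot Z_\eta$. By the same proposition, the functionals
$\fe\mapsto\fe(\eta)\cdot z$, $z\in Z_\eta$, identify $\bigoplus_\eta Z_\eta$ with
the dual of the $3m$-dimensional space of rows of quadratic forms.

Let $\cL'$ consist of all rows $f$ of cubic forms with $f(\eta)\cdot Z_\eta=0$ for
every $\eta$. Then $\dim\cL'\geq4m-3m$. The space $\cL'_\eta$ consists of the rows
$[t,\eta]\fe(t)$ such that $\fe(\eta')\cdot Z_{\eta'}=0$ for all $\eta'\neq\eta$. So
it is dual to $Z_\eta$. In particular it is zero for general $\eta$, whence
$\dim\cL'=m$ and $\cL'$ satisfies (A1).

Relation (\ref{f:bi}) reads
\begin{equation}\label{f:bi2}
\sum_j\fe^i_j(\eta_k)\,[g_jq_{kj},x_i]=\delta_{ik}.
\end{equation}
The cases $\eta_k\neq\eta_i$ say that $f^i\in\cL'_{\eta_i}$. The cases
$\eta_k=\eta_i=\eta$ say that the $x_i\ot f^i$ form the basis of $U\ot\cL'_\eta$ dual
to the above basis of $U\ot Z_\eta$. By Lemma~\ref{l:corank} the $f^i$ span $\cL'$.
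So $\cL=\cL'$, this space is admissible, and (a) holds.

To prove (b), pass to the algorithm given by Lemma~\ref{l:swap}. By
Proposition~\ref{pr:str}(3) for that algorithm, the rows $(q_{ij})_j$, $i\in I^x$,
form a basis of $V\ot Z^x$ for some $Z^x\subseteq K^m$, and the spaces
$x\ot x\ot Z^x$ are independent. Relation (\ref{f:bi}) for that algorithm reads
$$ \sum_j\psi^k_j(x_i)\,[\eta_k,q_{ij}]=\delta_{ik},\qquad\mbox{where }\
\psi^k_j(u)=[u,g_j\eta_k]\,[g_jp_{kj},u]. $$
This is (\ref{f:bi2}) with the roles of $U$ and $V$ exchanged. So the previous
argument applies to the rows $[u,x_k]\psi^k(u)$. But
$[u,x_k]\psi^k_j(u)=f^k_j(g_j^{-1}u)$, and we get (b).

Next fix $\eta$. Divide the rows of $\cL_\eta$ by $[t,\eta]$ and substitute
$t=g_j^{-1}u$ in the $j$-th entry. We obtain a space $\cM$ of rows of quadratic forms
with $\cM_x\cong\Lambda(x,\eta)$. As $\Lambda(x,\eta)\subseteq\cL^x$, this is zero
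for general $x$, by (b). Lemma~\ref{l:corank} gives
$\sum_x\dim\Lambda(x,\eta)\leq2\dim\cL_\eta$. Since $f^i\in\Lambda(x_i,\eta_i)$,
statement (c) now follows from (a).

For given $x_i$ and $\eta_i$, the row $f^i$ and the matrix $b_i$ determine each other
linearly. The $c_i$ are then determined by the duality of Lemma~\ref{l:dual}. So, by
(c), an algorithm with a given $\cL$ amounts to a choice of bases in the spaces
$\Lambda(x,\eta)$. A change of these bases is precisely a regrouping of regular
elements.

Finally, let $\cL$ be any admissible space. In each $U\ot\cL_\eta$ choose a basis of
vectors $x_i\ot f^i$ with $f^i\in\Lambda(x_i,\eta)$, and put $\eta_i=\eta$. There are
$6m$ of them in all. Define the $p_{ij}$ by (\ref{f:f}). Let $Z_\eta$ be the
annihilator of $\cL(\eta)$. By Lemma~\ref{l:corank} the pairing
$$ \bigl(x\ot[t,\eta]\fe(t),\ u\ot z\bigr)\mapsto[u,x]\ \fe(\eta)\cdot z $$
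of $U\ot\cL_\eta$ with $U\ot Z_\eta$ is nondegenerate. Take the rows $(g_jq_{kj})_j$
to be the dual basis. Then (\ref{f:bi2}) holds if $\eta_i=\eta_k$. It also holds if
$\eta_i\neq\eta_k$, because then $\fe^i(\eta_k)\in\cL(\eta_k)$. So we have an
algorithm, and its rows $f^i$ span $\cL$ by Lemma~\ref{l:corank}. \hfill$\square$
\medskip

The transformation (\ref{f:iso}) with $X,Y\in SL_2(K)$ and $R=Y\oplus\ldots\oplus Y$
preserves the normal form. It replaces $g_j$ by $Xg_jY^{-1}$ and $f(t)$ by
$f(Y^{-1}t)$. So we are free to choose coordinates on $\PP(U)$ and $\PP(V)$.

For $m=1$ an admissible space is spanned by a cubic with three distinct roots. We
can make $g_1=1$ and move the roots to $0,1,\infty$. This recovers de Groote's
theorem.

Call $\cL$ {\em split} if it is spanned by rows having only one nonzero entry. By
(A1), a split admissible space is given by $m$ cubics, one in each position, each
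with three distinct roots. So the split spaces correspond to the sums of $m$
algorithms equivalent to Strassen's.

\paragraph{7. Three families of optimal algorithms.} We use affine coordinates $x$ on
$\PP(U)$ and $t$ on $\PP(V)$, the point $x$ being represented by the vector $(x,1)$.
A polynomial of degree at most $2$ is regarded as a cubic form with a root at
$\infty$. Let $M$ be an $m\times m$ matrix, $E$ the identity matrix, and
$D={\rm diag}(\kappa_1,\ldots,\kappa_m)$. We take for $\cL$ the row space of one of
the following matrices $P(t)$. In types I and II all $\kappa_j$ are nonzero.
$$
\begin{array}{c|c|c}
\mbox{type} & x^{(j)} & P(t)\\ \hline
{\rm I} & \kappa_jx\ \ (j\in J_+),\qquad\kappa_j/x\ \ (j\in J_-) & t^2E-tM\\
{\rm II} & \kappa_jx & t^2E+tM+D\\
{\rm III} & x+\kappa_j & t^2E-tD+M
\end{array}
$$
Here $\{1,\ldots,m\}=J_+\sqcup J_-$. In type I let $N_0$ have the columns of $M$ in
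the positions $J_+$ and those of $D$ in the positions $J_-$. Let $N_1$ be formed in
the opposite way.

\begin{prop}\label{pr:fam}
(1) A space of type I is admissible if and only if $M$, $N_0$, $N_1$ are invertible
and $M$, $N_0N_1^{-1}$ are diagonalizable.

(2) A space of type II or III is admissible if and only if the coranks of the
matrices $P(\eta)$, $\eta\in K$, add up to $2m$. This holds, in particular, if
$\det P(t)$ has $2m$ distinct roots.
\end{prop}

{\em Proof.} Identify $\cL$ with $K^m$ by $z\mapsto zP(t)$. In all cases
$\cL_\infty=\cL$.

First prove (2). The stated condition is (A1), and we have to deduce (A2). Consider
type II. If $z\neq0$ and $zP(\eta)=0$, then $\eta\neq0$ and
$$ (zP(t))_j=z_j(t-\eta)(t-\kappa_j/\eta). $$
Hence $\Lambda(\infty,\eta)=\Lambda(1/\eta,\eta)=\cL_\eta$, which gives (A2) at
$\eta$. Also $\cL_\eta\subseteq\Lambda(1/\eta,\infty)$. So (A2) holds at $\infty$
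provided the vectors $(z,\eta z)$ with $zP(\eta)=0$ span $K^{2m}$. They do: they
form the eigenspaces of the operator $(z,z')\mapsto(z',-z'M-zD)$, and the dimensions
of these add up to $2m$. In type III we have
$(zP(t))_j=z_j(t-\eta)(t+\eta-\kappa_j)$, and the same argument works with $-\eta$ in
place of $1/\eta$.

Now prove (1). Here $\cL_0=\cL_\infty=\cL^0=\cL^\infty=\cL$. At the other points
$$ \cL_\eta=\{z\mid zM=\eta z\},\qquad\cL^x=\{z\mid zN_0=x\,zN_1\}. $$
So (A1) is the condition on $M$. If $\cL$ is admissible, Theorem~\ref{th:cubic}(b)
shows that $\sum_x\dim\cL^x=3m$, which gives the condition on $N_0$ and $N_1$.

Conversely, assume these conditions. For $\eta\neq0,\infty$ we have
$\Lambda(0,\eta)=\Lambda(\infty,\eta)=\cL_\eta$, so (A2) holds. Let $\eta=\infty$.
The spaces $\Lambda(0,\infty)$ and $\Lambda(\infty,\infty)$ consist of the $z$
supported on $J_+$ and on $J_-$ respectively. For the other $x$ we have
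$\Lambda(x,\infty)=\cL^x$. Modulo the first two summands in (A2), the vector
$x\ot z=(xz,z)$ has coordinates $xz_j$ for $j\in J_+$ and $z_j$ for $j\in J_-$. For
$z\in\cL^x$ this row equals $zN_0D^{-1}$, and such rows span $K^m$. So (A2) holds at
$\infty$. The case $\eta=0$ reduces to this one by the substitution $t\mapsto1/t$.
\hfill$\square$
\medskip

{\em Example.} The matrix
$$ P(t)=\begin{pmatrix}t^2+1&2t\\5t&t^2+4\end{pmatrix} $$
is of type II, with determinant $(t^2-1)(t^2-4)$. It gives an algorithm of length
$14$ whose pairs $(x_i,\eta_i)$ are $(\infty,\eta)$, $(1/\eta,\infty)$ and
$(1/\eta,\eta)$ for $\eta=\pm1,\pm2$.

\paragraph{8. All optimal algorithms for the format $(2,2,4)$.} In this paragraph we
show that for $m=2$ there are no further possibilities.

\begin{theorem}\label{th:224}
Up to equivalence and regrouping, the optimal algorithms for the format $(2,2,4)$ are
exactly the sums of two algorithms equivalent to Strassen's, and the algorithms of
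types I, II and III with $m=2$ which satisfy the conditions of
Proposition~\ref{pr:fam}. If $g_1\neq\pm g_2$ and $M$ is not diagonal, an algorithm
of type I, II or III cannot be regrouped into such a sum.
\end{theorem}

{\em Proof.} We begin with the last claim. If $g_1\neq\pm g_2$, regrouping changes
neither the exceptional elements nor $\cL$. The space of a sum is split, and the row
space of $P(t)$ is split only for diagonal $M$.

Now take an optimal algorithm in normal form, with space $\cL$. Call a point $\eta$
{\em light} if $\dim\cL_\eta=1$, and {\em heavy} if $\cL_\eta=\cL$. Use the same
words for points $x$, according to $\cL^x$. Call $x$ and $\eta$ {\em neighbours} if
$I^x\cap I_\eta\neq\emptyset$. The {\em row} of a light point is the generator of its
space, taken up to a scalar. Theorem~\ref{th:cubic} gives the following facts; roots
are listed with multiplicity.
\begin{itemize}
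\item[(i)] A light $\eta$ has two distinct neighbours $x,x'$. Each nonzero entry
$f_j$ of its row has the roots $\eta,x^{(j)},x'^{(j)}$.
\item[(ii)] A light $x$ has two distinct neighbours $\eta,\eta'$. Each nonzero entry
$f_j$ of its row has the roots $x^{(j)},\eta,\eta'$.
\item[(iii)] Light neighbours have the same row.
\item[(iv)] If $k$ points $\eta$ are heavy, then $6-2k$ are light. At most $3-k$ of
these have a given row, since a cubic has at most three roots. The same holds for the
points $x$, of which $k'$, say, are heavy.
\end{itemize}
If $k=3$ or $k'=3$, then $\cL$ is split. So let $k,k'\leq2$.

Suppose that $g_1$ and $g_2$ are proportional; we may take them equal. By (i) and
(iv), $\cL$ is spanned by two rows $F(t)z$ and $F'(t)z'$, where $F,F'$ are cubics and
$z,z'\in K^2$. These two vectors are independent by (A1). Now $W=V\ot K^2$, and a
change of basis in $K^2$ preserves the sum of the exceptional elements. After
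regrouping them we get a normal form again, with $\cL$ changed accordingly. So we can
make $\cL$ split.

From now on let $h=g_2^{-1}g_1$ be non-scalar and let $\cL$ be non-split. Call a row
{\em mixed} if both its entries are nonzero, and call a light point mixed if its row
is. Up to a scalar, $\cL$ has at most one nonzero row which is not mixed. So by (iv)
there are at least $3-k$ mixed points $\eta$ and at least $3-k'$ mixed points $x$.
After renumbering we may also assume that $f\mapsto f_1$ is injective on $\cL$.
\medskip

{\em Case 1: $k=2$ or $k'=2$.} Let $x,x'$ be heavy. Apply (ii) to a mixed point of
$\PP(U)$, with neighbours $\eta,\eta'$. We get $\{x^{(j)},x'^{(j)}\}=\{\eta,\eta'\}$
for both $j$, so $\eta$ and $\eta'$ are heavy. Thus $k=2$ in either case.

Put the two heavy points of $\PP(V)$ at $0$ and $\infty$. By (i), the neighbours
$x,x'$ of a mixed point of $\PP(V)$ satisfy $\{x^{(j)},x'^{(j)}\}=\{0,\infty\}$ for
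both $j$. Put them at $0$ and $\infty$ as well. Then the $g_j$ are as in type I. The
rows of $\cL$ have the form $t^2z-tz'$. By Lemma~\ref{l:corank} at $\infty$, the
leading coefficient $z$ runs over all of $K^2$. So $z'=zM$, and $\cL$ is of type I.
\medskip

{\em Case 2: $k,k'\leq1$.} Take a mixed $\eta$. It has a light neighbour $x$, which
is mixed too. Let $x'$ and $\eta'$ be the other neighbours of $\eta$ and $x$.
Comparing (i) and (ii), we get $x'^{(1)}=x'^{(2)}=\eta'$. In particular
$\cL^{x'}=\cL_{\eta'}$. We have also proved the following:
\begin{quote}
if $x$ and $\eta$ are mixed neighbours with row $f$, then the third root of $f_1$,
besides $x^{(1)}$ and $\eta$, is different from these two and is fixed by~$h$.
\end{quote}
Suppose that $\eta'$ is light. Then so is $x'$, and the statement applies also to the
pairs $(x,\eta')$ and $(x',\eta)$. It follows that $\eta'$, $\eta$ and $x^{(1)}$ are
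three distinct fixed points of $h$, which is impossible. So $\eta'$ and $x'$ are
heavy. Put both at $\infty$. Then both $g_j$ fix $\infty$.

There are four light points $\eta_1,\ldots,\eta_4$. All entries of all rows vanish at
$\infty$. So by (i) and (ii) every light point has $\infty$ as one neighbour, and a
light point as the other. Let $x_l$ be the light neighbour of $\eta_l$. The $x_l$ are
distinct, and the row of $\eta_l$ has the form
\begin{equation}\label{f:row}
\bigl(z_j(t-\eta_l)(t-x_l^{(j)})\bigr)_{j=1,2}.
\end{equation}
These four rows span $\cL$, by (iv).

The first entries of the rows of $\cL$ form a two-dimensional space of quadratics. It
has no common root, because a given point equals $\eta_l$ for at most one $l$, and
$x_l^{(1)}$ for at most one $l$. Such a space defines a map $\PP^1\to\PP^1$ of degree
$2$, and the roots of its members are the pairs $\{t,\iota_1t\}$ for a projective
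involution $\iota_1$. So $x_l=\gamma\eta_l$, where $\gamma=g_1\iota_1$. Put
$\iota_2=g_2^{-1}\gamma$. Then $x_l^{(j)}=\iota_j\eta_l$ for both $j$.

We claim that $\iota_2$ is an involution too. If $f\mapsto f_2$ is injective, the
same argument gives an involution which agrees with $\iota_2$ at four points.
Otherwise all second entries are multiples of one quadratic. Its roots are
$\{\eta_l,\iota_2\eta_l\}$ for every mixed $\eta_l$, and there are at least two such
points. So $\iota_2$ interchanges two distinct points, and hence is an involution.

Let $\theta=\gamma^{-1}(\infty)$; then $\iota_j\theta=\infty$ for both $j$. If
$\theta\neq\infty$, choose coordinates so that $\theta=0$ and $\gamma(t)=1/t$. Then
$\iota_j(t)=\kappa_j/t$ and $x^{(j)}=\kappa_jx$. The $j$-th entry of (\ref{f:row}) is
$z_j(t^2+\kappa_j)$ plus a multiple of $t$. If $\theta=\infty$, choose coordinates so
that $\gamma(t)=-t$. Then $\iota_j(t)=\kappa_j-t$ and $x^{(j)}=x+\kappa_j$. The
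$j$-th entry of (\ref{f:row}) is $z_j(t^2-\kappa_jt)$ plus a constant. As in Case~1,
the leading coefficient maps $\cL$ bijectively onto $K^2$. So $\cL$ is of type II or
III respectively. \hfill$\square$

\paragraph{9. The automorphism groups of optimal algorithms.} A sum of two algorithms
always has infinitely many automorphisms, since the summands of $W$ can be scaled
independently. Type II behaves quite differently. The algorithms in the next theorem
admit no regrouping, so regrouping cannot make them symmetric.

\begin{theorem}\label{th:trivial}
For every $n\geq3$ there is an optimal algorithm for the format $(2,2,n)$ whose first
factors are pairwise non-proportional and whose automorphism group is trivial.
\end{theorem}

{\em Proof.} Let $m=\lceil n/2\rceil\geq2$. Choose $P(t)$ of type II with the
following two properties.

(1) The $\kappa_j$ are distinct, and $\det P$ has $2m$ distinct roots. The ratios
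$(\alpha-\beta)/(\alpha-\gamma)$, formed for all ordered triples of distinct roots
and all ordered triples of distinct inverse roots, are pairwise different.

(2) If $P(\eta)z=0$ for a column $z\neq0$, then all $z_j$ are nonzero.

Both conditions are Zariski open in the irreducible variety of pairs $(M,D)$. Indeed,
(1) is given by inequalities symmetric in the roots, and the complement of (2) is the
projection of a closed set along $\PP^1\times\PP^{m-1}$. For diagonal $M$ the roots
can be any nonzero numbers, and the ratios are distinct rational functions of them.
So (1) can be satisfied. If $M$ is the matrix of a cyclic shift, then
$(\eta^2+\kappa_j)z_j+\eta z_{j+1}=0$ for all $j$ modulo $m$, with $\eta\neq0$. So
(2) can be satisfied. Hence both can hold at once.

The pairs $(x_i,\eta_i)$ of the resulting algorithm are
\begin{equation}\label{f:pairs}
(\infty,\eta),\quad(1/\eta,\infty),\quad(1/\eta,\eta),\qquad\eta\in\Omega,
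\end{equation}
where $\Omega$ is the set of roots, and each occurs once. Fix a root $\eta_0$. The
line $W_{\eta_0}$ is spanned by a vector $w=(z_j\eta_0)_j$ with $P(\eta_0)z=0$. All
its $m$ blocks are nonzero, by (2).

If $n$ is even, we take this algorithm. If $n$ is odd, let $w'\in W^*$ span the line
$W^x$ for $x=1/\eta_0$. The element with the pair $(1/\eta_0,\eta_0)$ has
$b_ic_i\neq0$ by Lemma~\ref{l:dual}, so $w'(w)\neq0$. Restrict all $b_i$ to
$\ker w'$, and project all $c_i$ to $\ker w'\cong W/\lu w\ru$ along $w$. This gives
an algorithm for $n=2m-1$. The three elements belonging to $\eta_0$ in
(\ref{f:pairs}) become zero. There remain $7m-3=\lceil7n/2\rceil$ elements, and by
the lower bound none of them vanishes. We remove $\eta_0$ from $\Omega$. In both
cases now $|\Omega|=n\geq3$.

An automorphism acts on the pairs (\ref{f:pairs}) by
$(x,\eta)\mapsto(\sigma x,\tau\eta)$ or, if it involves the transposition, by
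$(x,\eta)\mapsto(\sigma\eta,\tau x)$. Here $\sigma$ and $\tau$ are projective maps.
In either coordinate $\infty$ is the only value which occurs more than twice. So
$\sigma$ and $\tau$ are affine, and preserve the ratios in (1). In the second case
$\sigma(\Omega)=\Omega^{-1}$, contrary to (1). In the first case $\tau$ preserves
$\Omega$ and $\sigma$ preserves $\Omega^{-1}$, so both are the identity.

Thus the automorphism has the form (\ref{f:iso}) with $X=Y=1$. It fixes every
element, because the first factors are pairwise non-proportional. Hence
$Rc_i=\rho_ic_i$ for some scalars $\rho_i$. The exceptional elements show that $R$ is
induced by the operator on $V^m$ which multiplies the $j$-th block by $\rho_j$. This
operator preserves $\lu w\ru$. For even $n$ the reason is that $\lu w\ru$ is the
image of some $c_i$; for odd $n$, that the operator descends to $V^m/\lu w\ru$. As all
blocks of $w$ are nonzero, the $\rho_j$ coincide. So $R$ is a scalar, and the
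automorphism is the identity. \hfill$\square$

\begin{theorem}\label{th:any}
Every finite group is the automorphism group of an optimal algorithm. For a group $G$
of order $m\geq2$ one can take the format $(2,2,2m)$.
\end{theorem}

{\em Proof.} The trivial group is covered by Theorem~\ref{th:trivial}. Let
$a_s\ot b_s\ot c_s$, $1\leq s\leq7$, be the Strassen algorithm, with
$a_7=b_7=c_7=1$. For $s\leq6$ the pair $(x_s,\eta_s)$ runs over the ordered pairs of
distinct points from a set of three, and $c_sa_sb_s$ is the projector with image
$\eta_s$ and kernel $x_s$. These projectors span $M_2(K)$.

Let $W=K^2\ot K[G]$. Choose general invertible elements $u_s=\sum_hu_s(h)h$ of $K[G]$
for $s\leq6$, and put $u_7=1$. For each $s$ let $e$ run over the basis
$\{gu_s\mid g\in G\}$ of $K[G]$, and let $e'$ be the corresponding vector of the dual
basis. The $7m$ tensors
$$ a_s\ot(b_s\ot e')\ot(c_s\ot e) $$
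form an optimal algorithm, since $\sum e'\ot e$ is the identity tensor for every $s$.
Left multiplication embeds $G$ in its automorphism group. We show that there are no
other automorphisms.

For two elements $a\ot b\ot c$ and $a'\ot b'\ot c'$ the number $\tr(cab\,c'a'b')$ is
invariant under (\ref{f:iso}) and under the transposition. If the first element is
exceptional and the second has first factor $a_s$, $s\leq6$, these numbers form the
set
$$ \Theta_s=\{u_s(h)\,u_s^{-1}(h^{-1})\mid h\in G\}, $$
where $u_s^{-1}$ is the inverse in $K[G]$. The function $u(1)u^{-1}(1)$ is not
constant: it is $1$ at $u=1$ and $0$ at the other elements of $G$. So for general
$u_s$ the sets $\Theta_s$ are distinct, and an automorphism fixes each of the six
pairs $(x_s,\eta_s)$.

It cannot involve the transposition, which would take two pairs with the same $x$ to
two pairs with the same $\eta$. So it has the form (\ref{f:iso}). Each of $X$ and $Y$
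fixes three points, so we may take $X=Y=1$. The sum of the operators $cab$ over the
elements with first factor $a_s$ is $c_sa_sb_s\ot1$, and $R$ commutes with it. Hence
$R=1\ot R_0$, where $R_0$ permutes the lines $\lu gu_s\ru$, $g\in G$, for each $s$.

Taking $s=7$, we get $R_0h=d_h\pi(h)$ for a permutation $\pi$ of $G$ and scalars
$d_h$. After multiplying $R_0$ by an element of $G$ and by a scalar, we have
$\pi(1)=1$ and $d_1=1$. For $s=1,2$ the vector $R_0u_s$ is proportional to $k_su_s$
for some $k_s\in G$. Comparing the coefficients of $\pi(h)$ and of $1$ gives
$$ d_h=\frac{u_s(1)\,u_s(k_s^{-1}\pi(h))}{u_s(h)\,u_s(k_s^{-1})}\,,\qquad s=1,2. $$
There are finitely many choices of $\pi$, $k_1$ and $k_2$. So for general $u_1,u_2$
the two expressions can agree only if they agree identically. They are monomials in
disjoint sets of variables, hence both equal $1$. For $h\neq1$ this forces $k_s=1$
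and $\pi(h)=h$. So $R_0=1$. \hfill$\square$

\end{document}
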